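# Ensemble and Multiple Kernel Regressors: Which Is Admissible?

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Given several kernels, one may average the regressors or average the kernels. We show that the two schemes differ in a way that requires no assumption on the true function or the noise. The regularized multiple kernel regressor is admissible: no other regressor is at least as good for all data distributions. In contrast, every ensemble of Gaussian kernel regressors with distinct widths is inadmissible, for all positive weights, all regularization parameters and all sample sizes of at least two. We construct a regressor that is never worse than the ensemble, and that is strictly better whenever the inputs have a density and the error is finite and nonzero. The construction comes from a complete characterization of the linear regressors that are linearly admissible for prediction at new inputs. For nested kernels with an invariant metric and independent symmetric features, we further prove that one multiple kernel regressor outperforms the ensemble for all true functions in the largest model simultaneously. The ratio of the errors can be as small as $O(\ell^{-1/2})$ with $\ell$ samples.

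***key words:*** *ensemble kernel regressor, multiple kernel regressor, generalization error, admissibility, leave-one-out residual*

## 1. Introduction

Kernel regression requires a kernel to be specified, and often several candidates are available. There are two common ways to use all of them. The ensemble kernel regressor fits each kernel separately and takes a convex combination of the results. The multiple kernel regressor fits once, with a convex combination of the kernels.

Tanaka et al. [1], extending [2], asked which is better. They compared the two with the same weights and without noise, in the norm of the reproducing kernel Hilbert space (RKHS) of the combined kernel. Their sufficient condition in favor of the ensemble is that the true function lies in a subspace on which all the RKHS norms agree, called a subspace with an invariant metric. They also showed that otherwise either regressor can win. Cortes et al. [3] obtained the same Rademacher complexity bound for the two hypothesis classes. Ruben et al. [4] proved, for deterministic approximations of the risk, that merging random-feature models is better than averaging them if the regularization is tuned to the true function. Ensembles over subsamples are compared asymptotically with pooling in [5]. Recent finite-sample dominance theorems for spectral methods [6] hold up to constant factors, again with problem-dependent tuning.

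In this paper, we ask whether either regressor can be improved for all problems at once, exactly and at a finite sample size. The regularized multiple kernel regressor cannot (Theorem 6). An ensemble of Gaussian kernels with distinct widths always can (Theorem 7), and the improvement is computed from the inputs by convex optimization. If the ensemble is regularized and the input density is fixed with bounded support, then a single kernel beats it by a uniform factor for every square integrable function and every noise level. For a class of kernels with an invariant metric, the better regressor can be taken to be a multiple kernel regressor with the same kernels and new weights (Theorem 8). These results rest on a characterization of all linearly admissible regressors (Theorem 4). To our knowledge, the characterization and the two inadmissibility theorems are new.

The closest earlier result is Cohen's characterization of admissible linear estimators of a normal mean [7]. It improves an asymmetric smoothing matrix by a polar decomposition, and symmetrized kernel smoothers have been proposed for this reason [8]. It concerns the error at the training inputs, where every regularized ensemble is admissible, so the phenomenon studied here occurs only at new inputs. General criteria for admissibility among linear estimators are given in [9].

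We borrow several other ideas. Treating the test input symmetrically with the training inputs is a device of [10]. The symmetry condition that we meet is that of conditional autoregressions [11], and we test it by Kolmogorov's cycle criterion [12]. An optimization similar to Lemma 1 occurs in quantum state discrimination [13]. Theorems 5 and 6 follow Wald's principle relating admissible rules to Bayes rules [14]. Optimal interpolation on average over a prior is studied in [15].

## 2. Mathematical Preliminaries

A kernel is a measurable positive definite function on a Borel set $\mathcal D\subset\mathbf R^d$. Its RKHS is $\mathcal H_K$, and its Gram matrix on a tuple $X$ of inputs is $G_{K,X}$. The superscripts $'$ and $^+$ denote transposition and the Moore-Penrose inverse, and $\mathcal R(\cdot)$ denotes the range. We write $M\succeq0$ if $M$ is symmetric and non-negative definite.

**Definition 1:** For inputs $X=(x_1,\dots,x_\ell)$, outputs $y_1,\dots,y_\ell$ and $\lambda\ge0$, the kernel regressor is
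$$\hat f_{K,\lambda}(x)=\sum_{i=1}^\ell w_iy_i,\qquad w=(G_{K,X}+\lambda I)^+k(x),\qquad k(x)=(K(x,x_i))_{i\le \ell}.\tag{1}$$

For $\lambda=0$ and noise-free values of $f\in\mathcal H_K$, this is the orthogonal projection studied in [1].

**Theorem 1:** [16] The vector $w$ in Eq. (1) minimizes
$$K(x,x)-2w'k(x)+w'(G_{K,X}+\lambda I)w.\tag{2}$$
If $f$ is a centered Gaussian process with covariance $K$, observed with independent Gaussian noise of variance $\lambda$, then $\hat f_{K,\lambda}(x)$ is the conditional mean of $f(x)$.

**Theorem 2:** [17] Let $(Z,y)$ be a data set for which $\Omega=(G_{K,Z}+\lambda I)^{-1}$ exists. If $\hat f_{K,\lambda}$ is fitted without the $i$-th pair, its residual at that pair is $(\Omega y)_i/\Omega_{ii}$.

**Theorem 3:** [18] Let $F$ be a real upper semicontinuous function, bounded above, on a complete metric space. For each $\varepsilon>0$ there is a point $u$ such that $F(v)\le F(u)+\varepsilon\operatorname{dist}(u,v)$ for all $v$.

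We also use three facts on matrices [19]. The nuclear norm $\|\cdot\|_*$, which is the sum of the singular values, is dual to the operator norm $\|\cdot\|$. We have $\operatorname{tr}M\le\|M\|_*$, with equality if and only if $M\succeq0$. Finally, $\|Vy\|\le s\|Wy\|$ holds for all $y$ if and only if $V=UW$ for some $U$ with $\|U\|\le s$.

## 3. Formulation of Regression Problems

Put $L=\ell+1$. Among the random pairs $(x_i,y_i)$, $i\le L$, the first $\ell$ are the training data and the last is the test pair. A *regressor* $A$ returns a prediction $\hat f_A(x)$ that is measurable in the training data and $x$, continuous in the outputs, and independent of the order of the training pairs. It is *linear* if it is linear in the outputs. Its prediction error under a joint law $P$ of the $L$ pairs is
$$R_P(A)=\mathbb E\,(y_L-\hat f_A(x_L))^2.$$
We assume only that $P$ is exchangeable, that is, invariant under permutations of the pairs. This covers i.i.d. sampling from any distribution, as well as holding out a random element of a fixed data set.

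**Definition 2:** A regressor $\tilde A$ is *never worse* than $A$ if $R_P(\tilde A)\le R_P(A)$ for all exchangeable $P$. It *dominates* $A$ if, in addition, the inequality is strict for some $P$. A regressor is *admissible* if no regressor dominates it, and *linearly admissible* if no linear regressor does.

An important special case is the *standard model*. Here the inputs are i.i.d. with law $\rho$, and $y_i=f(x_i)+n_i$, where the noise is i.i.d., independent of the inputs, and has mean zero and variance $\sigma^2$. With the norm of $L^2(\rho)$, the generalization error is
$$E_A(f,\sigma)=\mathbb E\|f-\hat f_A\|^2=R_P(A)-\sigma^2.$$
For linear $A$ we have $E_A(f,\sigma)=E_A(f,0)+\sigma^2E_A(0,1)$. If $K(x,\tilde x)=\sum_kg_k(x)g_k(\tilde x)$, then the expectation of Eq. (2), with the weights of $A$ as $w$, is
$$J_A=\sum_kE_A(g_k,0)+\lambda E_A(0,1).\tag{3}$$
Hence $\hat f_{K,\lambda}$ minimizes Eq. (3) among linear regressors.

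## 4. Generalization Error and Admissibility of Linear Regressors

Let $A$ be linear, $Z=(x_1,\dots,x_L)$ and $y=(y_1,\dots,y_L)'$. Define the *residual matrix* $W_A(Z)$ by letting $(W_A(Z)y)_i$ be $y_i$ minus the prediction at $x_i$ from the other $\ell$ pairs. This matrix has unit diagonal, and exchangeability gives
$$R_P(A)=\frac1L\,\mathbb E\|W_A(Z)y\|^2.\tag{4}$$
Permuting $Z$ permutes the rows and columns of $W_A(Z)$ accordingly. Conversely, any measurable matrix function $W(Z)$ with unit diagonal and this equivariance is the residual matrix of the linear regressor
$$\hat f(x_L)=-\sum_{j\le\ell}W(Z)_{Lj}\,y_j.\tag{5}$$
Note that all of $Z$ is known when the prediction is made.

For a square matrix $W$ with unit diagonal, define
$$t(W)=\max_D\frac{\operatorname{tr}D}{\|WD\|_*},\qquad \Delta_{ijk}(W)=W_{ij}W_{jk}W_{ki}-W_{ji}W_{kj}W_{ik},$$
where $D$ ranges over the nonzero diagonal matrices with non-negative entries. Since we may normalize $\operatorname{tr}D=1$, the maximum is attained and $t$ is continuous.

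**Lemma 1:** The following statements hold.

1) $t(W)$ is the least $s$ for which some $V$ with unit diagonal satisfies $\|Vy\|\le s\|Wy\|$ for all $y$.
2) $t(W)\le1$, with equality if and only if $WD\succeq0$ for some $D$ as above.
3) If $W$ has order at least three and $\Delta_{ijk}(W)\ne0$ for all distinct $i,j,k$, then $t(W)<1$.

**Proof** Consider the subspace of the matrices $WD$ with $D$ any real diagonal matrix. We have $\operatorname{tr}(WD)=\operatorname{tr}D$, and changing signs in $D$ does not change $\|WD\|_*$. Hence the trace, restricted to this subspace, has norm $t(W)$ with respect to the nuclear norm. By the Hahn-Banach theorem, there is a matrix $U$ with $\|U\|=t(W)$ and $\operatorname{tr}(UWD)=\operatorname{tr}D$ for all diagonal $D$. Thus $V=UW$ has unit diagonal. Conversely, if $UW$ has unit diagonal, then $\operatorname{tr}D=\operatorname{tr}(UWD)\le\|U\|\,\|WD\|_*$. This proves 1).

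Statement 2) is the inequality $\operatorname{tr}M\le\|M\|_*$ and its equality case for $M=WD$.

If $WD$ is symmetric with $D=\operatorname{diag}(d_i)$, then $W_{ij}d_j=W_{ji}d_i$ for all $i,j$. Using this three times gives $\Delta_{ijk}(W)\,d_i=0$. Under the assumption of 3), this forces $D=0$. □

**Definition 3:** Among the matrices $V$ with unit diagonal such that
$$\|Vy\|\le t(W)\|Wy\|\quad\text{for all }y,\tag{6}$$
let $W^\star$ be the one with the least Frobenius norm. We call $W$ *minimal* if the only $V$ with unit diagonal and $\|Vy\|\le\|Wy\|$ for all $y$ is $W$ itself.

The matrices in Eq. (6) form a nonempty compact convex set, so $W^\star$ exists and is unique. By uniqueness, $W^\star$ is minimal, and the map $W\mapsto W^\star$ commutes with permutations of the indices. This map is semialgebraic and therefore measurable. Both $t(W)$ and $W^\star$ can be computed by semidefinite programming.

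Draw an arrow from $i$ to $j$ when $W_{ij}\ne0$, and call the strongly connected components of this graph the *classes* of $W$. For a set $C$ of indices, $W_{CC}$ is the principal submatrix and $W_{C\cdot}$ consists of the rows in $C$.

**Lemma 2:** $W$ is minimal if and only if every class $C$ satisfies

(a) $W_{CC}D\succeq0$ for some diagonal $D$ with positive diagonal entries, and

(b) $\mathcal R(W_{C\cdot})=\mathcal R(W_{CC})$.

**Proof** Let $W$ be minimal. Suppose that $\|U\|\le1$ and that $UW_{CC}$ has unit diagonal. Replacing the rows $W_{C\cdot}$ by $UW_{C\cdot}$ keeps the unit diagonal and does not increase any $\|Wy\|$. Hence $UW_{C\cdot}=W_{C\cdot}$.

Taking the orthogonal projector onto $\mathcal R(W_{CC})$ as $U$ gives (b). Taking the matrix $U$ in the proof of Lemma 1, applied to $W_{CC}$, gives $t(W_{CC})=1$. So $W_{CC}D\succeq0$ for a nonzero non-negative diagonal $D$. Since $W_{ij}d_j=W_{ji}d_i$, the conditions $d_j>0$ and $W_{ij}\ne0$ imply $d_i>0$. As $C$ is strongly connected, (a) follows.

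Conversely, assume (a) and (b). Order the classes $C_1,C_2,\dots$ so that $W$ is block upper triangular, and regard $S_k=\mathcal R(W_{C_kC_k})$ as a subspace of the whole space. Suppose that $\|U\|\le1$ and that $UW$ has unit diagonal. We show by induction on $k$ that $U$ fixes $S_k$ pointwise.

For $j\in C_k$, condition (b) shows that the $j$-th column of $W$ is $u_j+v_j$, where $u_j\in S_1\oplus\dots\oplus S_{k-1}$ and $v_j$ is the corresponding column of $W_{C_kC_k}$. By the induction hypothesis $Uu_j=u_j$, and the $j$-th entry of this vector is zero. Hence $(Uv_j)_j=1$.

Let $M$ be the matrix $W_{C_kC_k}D$ of (a), padded with zeros. Then $\operatorname{tr}(UM)=\operatorname{tr}D=\operatorname{tr}M$. Expand both sides in orthonormal eigenvectors $q$ of $M$. Since $q'Uq\le1$, we obtain $Uq=q$ for each eigenvector with a positive eigenvalue. These span $S_k$, which completes the induction. All columns of $W$ lie in $\bigoplus_kS_k$, so $UW=W$. □

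**Theorem 4:** Let $A$ be a linear regressor, and let $A^\star$ be the regressor given by Eq. (5) with the matrix $W_A(Z)^\star$.

1) $A^\star$ is linearly admissible, and for every exchangeable $P$,
$$R_P(A^\star)\le\mathbb E\left[t(W_A(Z))^2\,(y_L-\hat f_A(x_L))^2\right]\le R_P(A).\tag{7}$$
2) $A$ is linearly admissible if and only if $W_A(Z)$ satisfies (a) and (b) for every $Z$.

**Proof** Equation (7) follows from Eqs. (4) and (6), because $t(W_A(Z))$ does not depend on the order of $Z$.

A uniformly random ordering of a fixed data set $(Z,y)$ is exchangeable, and it gives $R_P(A)=\|W_A(Z)y\|^2/L$. So a linear $\tilde A$ is never worse than $A$ if and only if $\|W_{\tilde A}(Z)y\|\le\|W_A(Z)y\|$ for all $Z$ and $y$. If every $W_A(Z)$ is minimal, this forces $\tilde A=A$, and $A$ is linearly admissible. This applies in particular to $A^\star$.

Suppose that $W=W_A(Z)$ is not minimal for some $Z$. Then $W^\star$ has a strictly smaller Frobenius norm than $W$. This follows from Eq. (6) if $t(W)<1$, and from $W^\star\ne W$ and uniqueness if $t(W)=1$. Hence $\|W^\star y\|<\|Wy\|$ for some $y$, and $A^\star$ dominates $A$. Lemma 2 now gives 2). □

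For a nonsingular $W$ with a single class, the conditions say that $W=D\Omega$ with $\Omega$ positive definite and $d_i=1/\Omega_{ii}$. By Theorem 2, such a matrix is minimal exactly when it is the residual matrix of some kernel regressor on $Z$.

Theorem 4 also applies outside kernel methods. For example, the two-nearest-neighbor regressor with $\ell=3$ is inadmissible, since $Z=(0,1,2,3)$ gives a single class with $W_{13}\ne0=W_{31}$.

Next we show that one fixed kernel suffices once the input law $\rho$ is fixed. Call a linear regressor *bounded* if $E_A(f,\sigma)$ is at most a constant times $\|f\|^2+\sigma^2$. This holds whenever its weights are bounded.

**Theorem 5:** Let $A$ be bounded and let $\varepsilon>0$. There are a kernel $K$ and a number $\lambda>0$ such that $B=\hat f_{K,\lambda}$ satisfies
$$E_B(f,\sigma)\le E_A(f,\sigma)+\varepsilon(\|f\|^2+\sigma^2)\quad\text{for all }f\in L^2(\rho),\ \sigma\ge0.$$

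**Proof** Consider the pairs $u=(T,\lambda)$, where $T\succeq0$ is a trace class operator on $L^2(\rho)$ and $\lambda\ge1$. They form a complete space under the metric $\|T-\tilde T\|_*+|\lambda-\tilde\lambda|$. Write $T=\sum_kg_k\otimes g_k$, where $(g\otimes g)f=\langle f,g\rangle g$. After a modification on a null set, $K(x,\tilde x)=\sum_kg_k(x)g_k(\tilde x)$ converges everywhere.

For a bounded regressor $\tilde A$, Eq. (3) defines a continuous linear function $J_{\tilde A}(u)$ that does not depend on the choice of the $g_k$. Therefore $J_*(u)=\inf_{\tilde A}J_{\tilde A}(u)$, taken over bounded regressors, is upper semicontinuous.

Take any linear regressor and set its weight vector to zero wherever the norm of that vector exceeds $M$. The result is bounded, and Eq. (3) increases by at most $\mathbb E[K(x_L,x_L)1_{\|w\|>M}]$, which tends to zero as $M\to\infty$. Hence, for any choice of the $g_k$, $J_*(u)$ is the minimum of Eq. (3) over all linear regressors, and $\hat f_{K,\lambda}$ attains it.

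Apply Theorem 3 to $F=J_*-J_A\le0$, and let $u=(T,\lambda)$ be the resulting point, with kernel $K$. Given $f$, $\sigma$ and $h>0$, put $u_h=(T+hf\otimes f,\ \lambda+h\sigma^2)$. Let $B_h$ be the kernel regressor with the kernel $K(x,\tilde x)+hf(x)f(\tilde x)$ and the parameter $\lambda+h\sigma^2$. Then
$$J_*(u_h)=J_{B_h}(u)+hE_{B_h}(f,\sigma)\ge J_*(u)+hE_{B_h}(f,\sigma).\tag{8}$$
Combining this with $F(u_h)\le F(u)+\varepsilon h(\|f\|^2+\sigma^2)$ gives the desired inequality for $B_h$. As $h\to0$, the weights of $B_h$ converge pointwise to those of $B$, and Fatou's lemma gives the inequality for $B$. □

## 5. Analyses on Admissibility of Ensemble and Multiple Kernel Regressors

Let $K_1,\dots,K_n$ be kernels, with $n\ge2$. The ensemble kernel regressor and the multiple kernel regressor are
$$\hat f_e=\sum_{p=1}^n\alpha_p\hat f_{K_p,\lambda_p},\qquad \hat f_m=\hat f_{K_u,\lambda},\quad K_u=\sum_{p=1}^n\beta_pK_p,$$
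where $\alpha_p>0$, $\beta_p\ge0$ and $\sum_p\alpha_p=\sum_p\beta_p=1$. As in [1], the parameters do not depend on the training data. We write $E_e$ and $E_m$ for the generalization errors. The residual matrix of the ensemble is $W_e=\sum_p\alpha_pW^{(p)}$, where $W^{(p)}$ is that of the $p$-th member.

### 5.1 Multiple Kernel Regressor

**Theorem 6:** Let $A$ be any regressor, linear or not, such that $R_P(A)\le R_P(\hat f_m)$ for all i.i.d. laws $P$. Then $\hat f_A=\hat f_m$ for all training data for which $G_{K_u,X}+\lambda I$ is nonsingular. In particular, $\hat f_m$ is admissible if $\lambda>0$.

**Proof** Fix such an $X$ and a test input, and let $\rho$ be uniform on the set of these points. Draw the values of $f$ on this set from the centered Gaussian law with covariance $K_u$, and use Gaussian noise of variance $\lambda$. By Theorem 1, the average of $R_P(A)-R_P(\hat f_m)$ over $f$ equals $\mathbb E(\hat f_A(x_L)-\hat f_m(x_L))^2$, which must therefore vanish. The chosen inputs occur with positive probability, and given them the training outputs have a positive density on $\mathbf R^\ell$. Continuity in the outputs gives the claim. □

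### 5.2 Ensemble of Gaussian Kernels

In this subsection, $\mathcal D=\mathbf R^d$, $\ell\ge2$, the parameters $\lambda_p\ge0$ are arbitrary, and
$$K_p(x,\tilde x)=\exp(-\gamma_p\|x-\tilde x\|^2),\qquad 0<\gamma_1<\dots<\gamma_n.$$

**Lemma 3:** For Lebesgue almost every $Z$, the matrix $W_e(Z)$ is nonsingular and $t(W_e(Z))<1$.

**Proof** By Theorem 2, at distinct inputs $\det W_e$ and $\Delta_{ijk}(W_e)$ are quotients of functions that are real analytic on $\mathbf R^{dL}$, with nonzero denominators. By Lemma 1 and symmetry, it suffices to show that neither $\det W_e$ nor $\Delta_{123}(W_e)$ vanishes identically. The first tends to 1 as the inputs move apart. For the second, we send $x_4,\dots,x_L$ to infinity and away from each other, which reduces the problem to $L=3$.

Place $x_1,x_2,x_3$ on a line at $-\sqrt s$, $0$, $\sqrt u$, where $s>0$ is fixed and $u\to\infty$. For the $p$-th member, the normalized off-diagonal entries of the regularized Gram matrix are
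$$a_p=\frac{e^{-\gamma_pu}}{1+\lambda_p},\qquad b_p=\frac{e^{-\gamma_p(\sqrt s+\sqrt u)^2}}{1+\lambda_p},\qquad c_p=\frac{e^{-\gamma_ps}}{1+\lambda_p}$$
for the pairs $23$, $13$ and $12$, respectively. Note that $b_p=o(a_p)$ and $a_{p+1}=o(a_p)$. For $i\ne j$, Theorem 2 gives $W^{(p)}_{ij}=-N^{(p)}_{ij}/M^{(p)}_i$, where $N^{(p)}$ is symmetric and, with the index $p$ omitted,
$$N_{12}=c-ab,\quad N_{23}=a-bc,\quad N_{13}=b-ac,$$
$$M_1=1-a^2,\quad M_2=1-b^2,\quad M_3=1-c^2.$$
For large $u$ the entries of $W^{(1)}$ are nonzero, so we can put
$$h_{ij}=\frac{(W_e)_{ij}}{\alpha_1W^{(1)}_{ij}}=1+\sum_{p\ge2}\frac{\alpha_pN^{(p)}_{ij}M^{(1)}_i}{\alpha_1N^{(1)}_{ij}M^{(p)}_i},\qquad H=\frac{h_{12}h_{23}h_{31}}{h_{21}h_{32}h_{13}}.$$
Since $\Delta_{123}(W^{(1)})=0$, we have $\Delta_{123}(W_e)=0$ if and only if $H=1$. Let
$$\eta=\frac{\alpha_2a_2}{\alpha_1a_1},\qquad q=\frac{c_2}{c_1},\qquad r=\frac{1-c_1^2}{1-c_2^2},\qquad \nu=\sum_{p\ge2}\frac{\alpha_pc_p}{\alpha_1c_1}.$$
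Then $\eta\to0$, and up to errors $o(\eta)$,
$$h_{23}=1+\eta,\quad h_{32}=1+r\eta,\quad h_{13}=1+q\eta,\quad h_{31}=1+qr\eta.$$
Moreover, $h_{21}\to1+\nu$ and $h_{12}-h_{21}=-(\nu+o(1))a_1^2$. Therefore
$$H-1=(1-q)(1-r)\,\eta-\frac{\nu}{1+\nu}\,a_1^2+o(\eta+a_1^2).\tag{9}$$

The ratio $\eta/a_1^2$ equals $\kappa e^{-(\gamma_2-3\gamma_1)u}$ for a constant $\kappa>0$. If $\gamma_2\ne3\gamma_1$, choose $s$ with $c_1\ne c_2$. Both coefficients in Eq. (9) are then nonzero and one term dominates, so $H\ne1$ for large $u$.

If $\gamma_2=3\gamma_1$ and $H$ is identically 1, Eq. (9) gives
$$\kappa(c_1-c_2)^2(c_1+c_2)(1+\nu)=c_1(1-c_2^2)\,\nu$$
for all $s>0$, and hence for all real $s$ by analyticity. At the real $s$ where $c_1=c_2$, the left side has a double zero, while the right side has at most a simple zero. This is a contradiction. □

We can now state the main result.

**Theorem 7:** The ensemble of Gaussian kernel regressors is inadmissible. More precisely:

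1) The regressor $\hat f_e^\star$ of Theorem 4 is never worse than $\hat f_e$. It is strictly better for every exchangeable $P$ under which $Z$ has a density and $0<R_P(\hat f_e)<\infty$.
2) Suppose that all $\lambda_p$ are positive and that $\rho$ has a density with bounded support. Then there are a kernel regressor $B=\hat f_{K,\lambda}$ and a constant $\tau<1$ such that
$$E_B(f,\sigma)\le\tau E_e(f,\sigma)\quad\text{for all }f\in L^2(\rho),\ \sigma\ge0.$$

**Proof** Statement 1) follows from Eq. (7) and Lemma 3.

For 2), write $W=W_e(Z)$ and $t=t(W)$. Both are bounded and continuous in $Z$, because all $\lambda_p$ are positive. In particular, $\hat f_e$ and $\hat f_e^\star$ are bounded regressors. By Eq. (7), the generalization error of $\hat f_e^\star$ is at most $E_e(f,\sigma)-\Gamma(f,\sigma)$, where
$$\Gamma(f,\sigma)=\frac1L\mathbb E\left[(1-t^2)\|Wy\|^2\right]\ge\Gamma(f,0)+\sigma^2\,\mathbb E[1-t^2].$$
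By exchangeability,
$$\Gamma(f,0)=\mathbb E\left[(1-t^2)(W'W)_{11}f(x_1)^2\right]+\ell\,\mathbb E\left[(1-t^2)(W'W)_{12}f(x_1)f(x_2)\right].$$
Thus $\Gamma(f,0)=\langle f,(M+Q)f\rangle$. Here $Q$ is an integral operator with a bounded symmetric kernel, so it is compact. The operator $M$ multiplies by a bounded function that is at least $\mathbb E[1-t^2\mid x_1=x]$.

This conditional expectation is continuous in $x$. It is positive for every $x$, by Lemma 3 and the translation invariance of $W$. Hence it is bounded away from zero on the support of $\rho$, and $M$ is invertible.

If $\Gamma(f,0)=0$, Lemma 3 gives $f=0$ almost everywhere. So the non-negative operator $M+Q$ is injective, and it is invertible by the Fredholm alternative. Consequently, $\Gamma(f,\sigma)\ge2\varepsilon(\|f\|^2+\sigma^2)$ for some $\varepsilon>0$.

Applying Theorem 5 to $\hat f_e^\star$ yields a kernel regressor $B$ with $E_B\le E_e-\varepsilon(\|f\|^2+\sigma^2)$. Since $\hat f_e$ is bounded, 2) follows. □

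Note that $\hat f_e^\star$ requires no knowledge of the distribution. The kernel in 2) depends on $\rho$ and $\ell$, but not on $f$ or $\sigma$. The next result shows that the gain need not vanish for large samples.

**Proposition 1:** Let $\gamma_p=\ell^{2/d}\bar\gamma_p$, with $\bar\gamma_p$, $\alpha_p$ and $\lambda_p>0$ fixed. There is a constant $c>0$ with the following property. For all large $\ell$, some linear regressor $A$ is never worse than $\hat f_e$ and, when $\rho$ is uniform on $[0,1]^d$, satisfies $E_A(f,\sigma)\le E_e(f,\sigma)-c\sigma^2$ for all $f$ and $\sigma$.

**Proof** Multiply the inputs by $\ell^{1/d}$, so that the kernels are fixed and $\rho$ is uniform on a cube of volume $\ell$. Group the indices according to the cell of the unit grid that contains the input. With $W=W_e(Z)$, multiply the rows $W_{C\cdot}$ of each group $C$ from the left by $(W_{CC})^\star W_{CC}^+$. This factor has norm at most $t(W_{CC})$ and preserves the unit diagonal.

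The resulting regressor $A$ is never worse than $\hat f_e$. By Eq. (4), its gain is at least $\sigma^2\mathbb E[1-t(W_{CC})^2]$, where $C$ is now the group of the test input.

Put $S=\sum_{i\in C,\,j\notin C}K_1(x_i,x_j)^2$. By Theorem 2, $W_{CC}$ is a continuous function of the Schur complements on $C$ of the matrices $G_{K_p,Z}+\lambda_pI$. These differ from the corresponding principal submatrices by at most $S/\lambda_p$ in norm. By Lemma 3 for three points, there are $\delta>0$ and a nonempty open set $O$ of triples in a cell such that $t(W_{CC})\le1-\delta$ whenever the group is a triple in $O$ and $S\le\delta$.

Choose $R$ with $6\int_{\|z\|>R}e^{-2\bar\gamma_1\|z\|^2}dz\le\delta/2$. Consider the event that the group of the test input is a triple in $O$ and that no other input lies within distance $R$ of its cell. By the Poisson limit, the probability of this event is bounded below for large $\ell$. Given the event, the other inputs are uniform on a set of volume at least $\ell/2$, so the conditional mean of $S$ is at most $\delta/2$. Markov's inequality then gives $S\le\delta$ with conditional probability at least $1/2$. □

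### 5.3 Ensemble of Kernels with an Invariant Metric

**Lemma 4:** Let $L\ge3$ and $g=(1,1,0,\dots,0)'$. There is a vector $v$ such that $\Delta_{123}(W_e)\ne0$ when the regularized Gram matrix on $Z$ is $I+gg'$ for $p=1$ and $I+gg'+vv'$ for $p\ge2$.

**Proof** The inverse of $I+gg'$ is $I-gg'/3$. So the only nonzero off-diagonal entries of $W^{(1)}$ are $W^{(1)}_{12}=W^{(1)}_{21}=-1/2$. Put $u=(1,2,1,0,\dots,0)'/5$ and $\Omega=I-gg'/3-uu'$. Since $\|u\|^2<1/3$, the matrix $\Omega$ is positive definite, and its inverse has the form $I+gg'+vv'$. Using $\Delta_{123}(W^{(2)})=0$, we obtain
$$\Delta_{123}(W_e)=\frac{\alpha_1(1-\alpha_1)^2u_1u_2u_3^2}{2\,\Omega_{33}}\left(\frac1{\Omega_{11}}-\frac1{\Omega_{22}}\right)\ne0.\qquad\square$$

Since $\Delta_{ijk}(W_e)$ is a rational function of the Gram matrices, it follows that $t(W_e)<1$ for almost every tuple of positive definite Gram matrices. Thus the phenomenon is not peculiar to Gaussian kernels.

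Now let $\phi_1(x),\dots,\phi_N(x)$ be i.i.d. under $\rho$, with a symmetric density and unit variance. Let
$$K_p(x,\tilde x)=\sum_{j\le N_p}\phi_j(x)\phi_j(\tilde x),\qquad 1\le N_1<\dots<N_n=N.\tag{10}$$
Every $\mathcal H_{K_p}$ carries the metric of $L^2(\rho)$, so this class has an invariant metric in the sense of [1]. We call the index sets $\{N_{p-1}+1,\dots,N_p\}$, with $N_0=0$, the blocks.

**Theorem 8:** Let $\ell\ge2$, and consider any ensemble of the kernels in Eq. (10) with a common parameter $\lambda_p=\mu$.

1) If $\mu>0$, there are weights $\beta_p$, a parameter $\lambda>0$ and a constant $\tau<1$ such that
$$E_m(f,\sigma)\le\tau E_e(f,\sigma)\quad\text{for all }f\in\mathcal H_{K_n},\ \sigma\ge0.$$
2) If $\mu=0$, $\ell<N_1$, and every member has a finite error for all $f\in\mathcal H_{K_n}$, the same conclusion holds with $\lambda=0$ and $\sigma=0$.

**Proof** Put $e_j=E_e(\phi_j,0)$ for $1\le j\le N$. In case 1), also put $e_0=E_e(0,1)$. In case 2), the index 0 is omitted throughout.

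We first show that $e_1,\dots,e_N$ is non-decreasing and constant on blocks. Let $v_j=(\phi_j(x_i))_{i\le\ell}$, $G_p=\sum_{j\le N_p}v_jv_j'$ and $Q_p=(G_p+\mu I)^{-1}$. The numbers
$$s_p=\mathbb E[v_1'Q_pv_1]=\mathbb E\operatorname{tr}(Q_pG_p)/N_p$$
are non-increasing in $p$. Let $\hat f_p$ be the $p$-th member fitted to the outputs $v_j$. For $p\le q$,
$$\langle\phi_j-\hat f_p,\phi_j-\hat f_q\rangle=1-1_{j\le N_p}v_j'Q_pv_j-1_{j\le N_q}v_j'Q_qv_j+v_j'Q_pG_pQ_qv_j.\tag{11}$$
By symmetry, the expectation of Eq. (11) is constant on each of the following three ranges of $j$. We evaluate it by averaging over the range and using $Q_pG_p=I-\mu Q_p\succeq0$.

- For $j\le N_p$, it is $1-s_p-\mu\,\mathbb E\operatorname{tr}(G_pQ_pQ_q)/N_p\le1-s_p$.
- For $N_p<j\le N_q$, it is $1-\mu\,\mathbb E\operatorname{tr}(Q_p-Q_q)/(N_q-N_p)$. This lies in $[1-s_p,1]$, since $0\le\mu\,\mathbb E\operatorname{tr}(Q_p-Q_q)=N_qs_q-N_ps_p\le(N_q-N_p)s_p$.
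- For $j>N_q$, independence gives $1+\mathbb E\operatorname{tr}(Q_pG_pQ_q)\ge1$.

Summing over all pairs of members with the weights $\alpha_p\alpha_q$ proves the claim. The $e_j$ are finite, by assumption in case 2) and because $Q_pG_pQ_p\preceq I/\mu$ in case 1). For $j\ge1$ they are positive, because $\langle\phi_j,\hat f_p\rangle<1$ almost surely.

Next, each $\Delta_{ijk}(W_e)$ is a rational function of the $LN$ feature values, which have a joint density. This function is not identically zero, because the matrices of Lemma 4 can be realized up to a common factor. In case 1), give $\phi_1$ the values $\sqrt\mu\,g$ and $\phi_{N_1+1}$ the values $\sqrt\mu\,v$. In case 2), realize $I+gg'$ with the first $N_1\ge L$ features and give $\phi_{N_1+1}$ the values $v$. In both cases set the other features to zero.

Hence $t(W_e)<1$ almost surely. Let $e_j^\star$ be the errors of $\hat f_e^\star$ corresponding to the $e_j$. By Eq. (7), we can choose $\tau<1$ such that $e_j^\star<\tau e_j$ for every $j$.

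For a vector $k=(k_j)$ with positive entries, let $B_k$ be the kernel regressor with the kernel $\sum_{j\ge1}k_j\phi_j(x)\phi_j(\tilde x)$ and the parameter $k_0$ (zero in case 2)). Let $J_*(k)$ be the corresponding minimum of Eq. (3), which $B_k$ attains. This function is concave, is symmetric in $k_1,\dots,k_N$, and satisfies $0\le J_*(k)\le\sum_jk_je_j^\star$. Therefore
$$F(k)=J_*(k)-\tau\sum_jk_je_j+\sum_j\log k_j$$
is strictly concave, and it tends to $-\infty$ at the boundary of the positive orthant and at infinity. Let $k$ be its unique maximizer.

If $e_i\le e_j$ and $k_i<k_j$ for some $i,j\ge1$, exchanging $k_i$ and $k_j$ would not decrease $F$, contrary to uniqueness. So $k_1,\dots,k_N$ is non-increasing and constant on blocks. Consequently, $B_k$ is the multiple kernel regressor with
$$\beta_p=(k_{N_p}-k_{N_p+1})/k_1,\qquad\lambda=k_0/k_1,$$
where $k_{N+1}=0$.

Finally, increase $k_j$ by $h>0$. Since $F$ does not increase and the logarithmic term does, $J_*$ increases by at most $h\tau e_j$. As in Eq. (8), the $j$-th error of the perturbed regressor is then at most $\tau e_j$. Letting $h\to0$ and using Fatou's lemma gives $E_m(\phi_j,0)\le\tau e_j$ and, in case 1), $E_m(0,1)\le\tau e_0$.

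Changing the sign of one feature at all inputs preserves both its law and the weights of the two regressors. Hence the cross terms vanish, and both errors have the form
$$E\Bigl(\sum_jc_j\phi_j,\sigma\Bigr)=\sum_jc_j^2E(\phi_j,0)+\sigma^2E(0,1).$$
The theorem follows. □

Theorem 8 does not contradict [1], where $\beta=\alpha$, the true function lies in $\mathcal H_{K_1}$, and the error is measured in $\mathcal H_{K_u}$. It shows that when the error is measured in the invariant metric itself, one change of weights, made without knowing $f$, puts the multiple kernel regressor ahead on all of $\mathcal H_{K_n}$.

## 6. Examples

### 6.1 Example with Polynomial Kernels

Let $\ell=1$, so that $W=\begin{pmatrix}1&-a\\-b&1\end{pmatrix}$. By Lemma 2, $W$ is minimal if and only if $0\le ab\le1$. Every kernel regressor satisfies this condition by the Schwarz inequality. If $ab>1$, let $V$ be obtained by subtracting $\delta=2(ab-1)/(a+b)$ from both $a$ and $b$. Direct multiplication gives
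$$V'V=\left(1-\frac{4(ab-1)}{(a+b)^2}\right)W'W.\tag{12}$$

Take the ensemble used as the example in [1], with $K_p(x,\tilde x)=(1+x\tilde x)^p$ for $p=1,2$, the weights $(2/3,1/3)$ and no regularization. For $Z=(3,7)$,
$$a=\frac{671}{1875},\qquad b=\frac{77}{25},\qquad ab\approx1.102.$$
Thus this ensemble is inadmissible. Subtracting $\delta\approx0.0595$ multiplies the sum of the two squared prediction errors by about $0.965$, whatever the two outputs are.

The factor in Eq. (12) can be arbitrarily small. On $\mathbf R^2$, average the unregularized regressors given by the linear kernels of the two coordinates, and take the inputs $(1,1)$ and $(q,1/q)$ with $q>1$. Then $a=b=(q+1/q)/2$, and the factor is $1/a^2$.

### 6.2 Example with an Unbounded Uniform Gain

**Proposition 2:** In Eq. (10), let the features be standard Gaussian, and let $n=2$, $N_1=\ell+g$ and $N_2=2N_1$, where $2\le g<\ell$. Use no regularization, and take $\alpha=(1/2,1/2)$ and $\beta_2=g/N_1$. Then
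$$E_m(f,0)\le32\sqrt{g/\ell}\;E_e(f,0)\quad\text{for every }f\in\mathcal H_{K_2}.$$

**Proof** The inverse of a standard Wishart matrix of order $a$ with $b>a+1$ degrees of freedom has mean trace $a/(b-a-1)$ [20]. Hence Eq. (11) gives
$$e_1\ge\frac14\left(1-\frac\ell{N_2}\right)\ge\frac18,\qquad e_N\ge\frac{\ell}{4g}.$$

The kernel $K_u$ has the coefficient 1 on the first block and $g/N_1$ on the second. So the minimum of Eq. (3) is $N_1E_m(\phi_1,0)+gE_m(\phi_N,0)$. We bound it by the value of Eq. (3) for the competitor $\hat f_{K_1,g}$. With $Q=(G_1+gI)^{-1}$, the first block contributes $g+g^2\,\mathbb E\operatorname{tr}Q^2$, and the second contributes $g+g\,\mathbb E\operatorname{tr}(G_1Q^2)$. Their sum is $2g+g\,\mathbb E\operatorname{tr}Q$.

Let $r=\lfloor\sqrt{g\ell}\rfloor$, and let $\tilde G$ be a principal submatrix of $G_1$ of order $\ell-r$. By the interlacing of eigenvalues,
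$$g\,\mathbb E\operatorname{tr}Q\le r+g\,\mathbb E\operatorname{tr}\tilde G^{-1}=r+\frac{g(\ell-r)}{g+r-1}\le2\sqrt{g\ell}.$$
Thus $N_1E_m(\phi_1,0)+gE_m(\phi_N,0)\le4\sqrt{g\ell}$. It follows that $E_m(\phi_1,0)\le32\sqrt{g/\ell}\,e_1$ and $E_m(\phi_N,0)\le16\sqrt{g/\ell}\,e_N$. Both errors are diagonal quadratic forms that are constant on blocks, so the claim follows. □

With $g=2$, the multiple kernel regressor is better by a factor of order at least $\sqrt\ell$ for every true function at once. This includes the functions in $\mathcal H_{K_1}$, which satisfy the sufficient condition of [1].

## 7. Conclusion

We characterized the linear regressors that are linearly admissible for prediction at new inputs, and gave a construction that improves every other linear regressor for all exchangeable data. The regularized multiple kernel regressor is admissible even among nonlinear regressors, whereas an ensemble of Gaussian kernels with distinct widths is inadmissible for every $\ell\ge2$. For nested kernels with an invariant metric and independent symmetric features, the ensemble is uniformly outperformed by a multiple kernel regressor built from the same kernels.

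For Gaussian kernels, we do not claim that the better regressor uses a combination of the given kernels, and the fixed kernel in Theorem 7 is obtained by an existence argument. Ensembles whose weights are fitted to the training outputs are nonlinear, and their admissibility remains open.

## References

[1] A. Tanaka, H. Takebayashi, I. Takigawa, H. Imai, and M. Kudo, "Ensemble and multiple kernel regressors: Which is better?," IEICE Trans. Fundamentals, vol.E98-A, no.11, pp.2315–2324, 2015.

[2] A. Tanaka, I. Takigawa, H. Imai, and M. Kudo, "Theoretical analyses on ensemble and multiple kernel regressors," Proc. 6th Asian Conference on Machine Learning, PMLR, vol.39, pp.1–15, 2015.

[3] C. Cortes, M. Mohri, and A. Rostamizadeh, "Ensembles of kernel predictors," Proc. UAI, 2011. arXiv:1202.3712.

[4] B.S. Ruben, W.L. Tong, H.T. Chaudhry, and C. Pehlevan, "No free lunch from random feature ensembles: Scaling laws and near-optimality conditions," Proc. ICML, 2025. arXiv:2412.05418.

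[5] M. Ramchandran and R. Mukherjee, "Pooling versus ensembling for ridge regression under covariate shift," arXiv:2608.01641, 2026.

[6] J. Kim, H. Fu, P. Bartlett, J.D. Lee, and J. Wu, "Principal component regression dominates all monotone spectral filters for linear regression," arXiv:2609.39440, 2026.

[7] A. Cohen, "All admissible linear estimates of the mean vector," Ann. Math. Statist., vol.37, pp.458–463, 1966.

[8] O. Linton and D. Jacho-Chávez, "On internally corrected and symmetrized kernel estimators for nonparametric regression," Test, vol.19, no.1, pp.166–186, 2010.

[9] L.R. LaMotte, "Admissibility in linear estimation," Ann. Statist., vol.10, no.1, pp.245–255, 1982.

[10] D. Haussler, N. Littlestone, and M.K. Warmuth, "Predicting {0,1}-functions on randomly drawn points," Information and Computation, vol.115, pp.248–292, 1994.

[11] J. Besag, "Spatial interaction and the statistical analysis of lattice systems," J. Roy. Statist. Soc. B, vol.36, pp.192–236, 1974.

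[12] F.P. Kelly, Reversibility and Stochastic Networks, Wiley, 1979.

[13] C. Mochon, "Family of generalized 'pretty good' measurements and the minimal-error pure-state discrimination problems for which they are optimal," Phys. Rev. A, vol.73, 032328, 2006.

[14] A. Wald, Statistical Decision Functions, Wiley, 1950.

[15] E. Oravkin and P. Rebeschini, "On optimal interpolation in linear regression," Proc. NeurIPS, 2021. arXiv:2110.11258.

[16] C.E. Rasmussen and C.K.I. Williams, Gaussian Processes for Machine Learning, MIT Press, 2006.

[17] O. Dubrule, "Cross validation of kriging in a unique neighborhood," Mathematical Geology, vol.15, pp.687–699, 1983.

[18] I. Ekeland, "On the variational principle," J. Math. Anal. Appl., vol.47, pp.324–353, 1974.

[19] R.A. Horn and C.R. Johnson, Matrix Analysis, 2nd ed., Cambridge University Press, 2013.

[20] R.J. Muirhead, Aspects of Multivariate Statistical Theory, Wiley, 1982.
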